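# Sunk Credit: Optimal Regret without Provenance in Finite Append-Only Memory MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM agents with episodic memory build new memories from retrieved ones, and MemQ (Liao et al., 2026) passes later rewards back along these dependencies. We ask how much such credit can gain in MemQ's own model, the *Exogenous-Context MDP*. We assume binary rewards, a store that never deletes, and no known relation between the outcomes of different retrievals. For every instance with finitely many tasks and buildable memories whose best attainable success rate is $\bar v<1$, we find the exact coefficient of $\log T$ in the optimal discounted regret of consistent learners. It is the constant of a bandit whose reward ceiling is raised from $1$ to $1+\gamma(1-\bar v)/(1-\gamma)$, and **a rule that passes no reward to any ancestor attains it**. With $S$ tasks, at most $K\ge3$ retrieval sets per task, at most $SK$ memories and $H=1/(1-\gamma)$, the minimax regret is
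$$\min\Bigl\{T,\ \sqrt{SKT}+\min\{\sqrt{KHT},\,SKH\}\Bigr\}$$
up to logarithms, again attained without credit. In contrast, greedy retrieval by MemQ's fixed point can lose nearly $\gamma$ per round. An example with eviction shows that the reduction to bandits needs the append-only assumption.

## 1 Introduction

A frozen language model can improve by storing its experience and retrieving it on later tasks. MemRL (Zhang et al., 2026) treats retrieval as a bandit problem and scores each memory by the immediate outcomes of using it.

MemQ (Liao et al., 2026) observes that a retrieval also shapes the next memory to be written. It models this by an Exogenous-Context MDP (EC-MDP) and sends temporal-difference errors to the ancestors of retrieved memories. Its Theorem A.1 shows that, on a fixed provenance graph, the scores converge to the solution of a lineage Bellman equation.

What remains unknown is how well any learner can do in the EC-MDP, and how much of that performance requires credit assignment. In general MDPs, learning immediate rewards is not enough. The EC-MDP is special because a child stays in the store once it is built. Building it again adds nothing, so the credit its parents earned is *sunk*. The future value of a retrieval comes entirely from children that are still missing, and those do not appear in the provenance graph.

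We turn this observation into matching upper and lower bounds. The lower bounds apply to learners that see the whole provenance graph, while the upper bounds use only the direct outcomes of each retrieval. All results assume binary rewards and no structure linking different retrievals. We make three contributions:

1. We determine the exact asymptotic regret of every finite instance with $\bar v<1$ and attain it without credit assignment (Theorem A.3).
2. We determine the minimax regret over finite instances up to logarithms, for every horizon and discount, and attain it without credit assignment (Theorem A.4). On countably infinite instances, a credit-free learner still has sublinear regret (Theorem A.5).
3. We show that ranking by MemQ's fixed point can incur linear regret, and that with eviction, optimizing immediate rewards can do so too (Proposition A.6).

## 2 Related Works

### 2.1 Value Learning for Agent Memory

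Memento 2 (Wang, 2026) makes the memory store part of an MDP state, and the EC-MDP refines this by separating out the task stream. MemQ proves convergence of value evaluation but gives no regret bound. Later work studies whether a return can be attributed to individual retrieved memories (Yang et al., 2026; Behnam, 2026). Our question concerns credit across generations, and it already arises when one memory is retrieved at a time. We know of no earlier regret characterization of the EC-MDP.

### 2.2 Regret in Discounted MDPs and Bandits

We use the $\gamma$-regret of Liu and Su (2020). For a general MDP with $n$ states and $K$ actions, its leading minimax order is $\sqrt{nKHT}$ up to logarithms (He et al., 2021). An EC-MDP with $N$ memories can have $S2^N$ states. Our bound removes this exponential factor and, for large $T$, the factor $\sqrt H$. Dann et al. (2022) study myopic *exploration*, but their learners still estimate multi-step values.

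Growing action sets have been studied with known dynamics (Whittle, 1981; Weiss, 1988), with exogenous arrivals (Ghalme et al., 2020; Zheng et al., 2026), and with a designated action that discovers or creates actions (Halpern et al., 2010; Xu et al., 2025). Here any action may create others, with unknown probability.

Several of our tools are borrowed. The change of measure follows Lai and Robbins (1985) and Burnetas and Katehakis (1996). The divergence (2), its duality and the test in Algorithm 1 come from Honda and Takemura (2010), with a threshold as in Cappé et al. (2013). The finite-horizon rules build on UCB (Auer et al., 2002a) and on missing-mass optimism (Bubeck et al., 2013). Efroni et al. (2019) telescope monotone value *estimates*, whereas here the true value is monotone.

## 3 Problem Formulation

**Exogenous-Context MDP.** Let $\mathcal U$ be the countably infinite set of possible memory texts. Fix a retrieval size $k\ge1$ and a discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$.

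**Definition 1.** An *instance* consists of:

- a countable task set with a distribution $\rho$ of full support;
- a finite initial store $M_1\subset\mathcal U$;
- for each task $s$, a family $\mathcal A_s\ni\emptyset$ of admissible subsets of $\mathcal U$ of size at most $k$;
- for each *pair* $x=(s,A)$ with $A\in\mathcal A_s$, a law $\nu_x$ on $\{0,1\}\times\mathcal U$.

In round $t$, a task $s_t\sim\rho$ arrives independently of the past. The learner picks an *available* set
$$A_t\in\mathcal A_{s_t}(M_t):=\{A\in\mathcal A_{s_t}:A\subseteq M_t\}.$$
It receives a reward and a child $(R_t,c_t)\sim\nu_{x_t}$, where $x_t=(s_t,A_t)$. The store becomes $M_{t+1}=M_t\cup\{c_t\}$.

When all sets of size at most $k$ are admissible, this is Definition 1 of Liao et al., with the binary rewards of their experiments. As in that definition, identical memories are merged. Smaller families model a similarity threshold. The learner observes the whole history and the admissible subsets of its store. It may know $\rho$, $k$ and $\gamma$, but it does not know the laws $\nu_x$ or which memories can be built.

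The *closure* $\bar M$ is the smallest superset of $M_1$ that contains every child having positive probability under a pair $(s,A)$ with $A\subseteq\bar M$. An instance is *finite* if its task set and closure are finite.

**Values and regret.** Let $\theta_x$ be the mean reward of $x$, and define
$$\mu_s(M)=\sup_{A\in\mathcal A_s(M)}\theta_{s,A},\qquad v(M)=\sum_s\rho(s)\mu_s(M),\qquad \Delta_{s,A}(M)=\mu_s(M)-\theta_{s,A}.$$
Bars denote evaluation at $\bar M$, as in $\bar\mu_s$, $\bar v$ and $\bar\Delta_x$. Let $V(M)$ be the optimal discounted value of a store $M$ before the task is drawn. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\bigl[(1-\gamma)V(M_t)-R_t\bigr].$$
The benchmark knows the instance and plans all future memory construction. It never falls below $(1-\gamma)V(M_1)$, the normalized optimum of MemQ's objective. A learner is *consistent* if $\mathrm{Reg}(T)=o(T^a)$ for all $a>0$ on every finite instance.

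**Credit-free learners.** A learner is *credit-free* if its choice depends on the history only through:

- the round number, the total reward so far, the current task and its available sets;
- for each available pair, the rewards from that pair's own plays, and whether each of those plays built a new memory.

Such a learner does not record which memory came from which.

## 4 Method

### 4.1 Replacing Credit by a Higher Reward Ceiling

A new memory can at best make every future task succeed. One retrieval at store $M$ is therefore worth at most
$$B(M)=1+\gamma H\bigl(1-v(M)\bigr),\tag{1}$$
counting both its reward and the discounted improvement of the store. We treat each pair as a bandit arm that might have an unseen outcome of this size. For $\theta,\mu\in[0,1]$ and $B>1$, define
$$d_B(\theta,\mu)=\max_{0\le z\le1/(B-\mu)}\Bigl\{\theta\log\bigl(1-z(1-\mu)\bigr)+(1-\theta)\log(1+z\mu)\Bigr\}.\tag{2}$$
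This is the dual form of the least KL divergence from Bernoulli$(\theta)$ to a law on $[0,B]$ with mean at least $\mu$.

Let $n_x$ and $\hat\theta_x$ be the number and mean reward of the earlier plays of $x$. Empty averages are zero.

> **Algorithm 1: Raised-ceiling retrieval.** In round $t$:
>
> 1. Set $\hat v_t=\max\{0,\ \text{average past reward}-1/\log(t+2)\}$ and $B_t=1+\gamma H(1-\hat v_t)$.
> 2. Let $\hat\mu_t$ be the largest $\hat\theta_x$ among the available pairs of task $s_t$.
> 3. Call such a pair *active* if $n_x\,d_{B_t}(\hat\theta_x,\hat\mu_t)\le f(t):=\log(t+2)+3\log\log(t+2)$, and *inactive* otherwise.
> 4. Play an active pair uniformly at random.

The empirical leader has divergence zero, so it is always active.

### 4.2 Finite-Horizon Rules

Given bounds $S$ and $K$ and a horizon $T$, put $L=\log(3SKT^2)$. An index with a zero denominator is $+\infty$.

**Rule U.** With probability $\varepsilon=\min\{1,\sqrt{KH/T}\}$, play a uniformly random available set. Otherwise maximize $\hat\theta_x+\sqrt{L/n_x}$.

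**Rule N.** Let $h_x$ count the plays of $x$ since it last built a new memory, or all its plays if it never has. Maximize $\hat\theta_x+\sqrt{L/n_x}+HL/h_x$.

Algorithm 1 and both rules are credit-free.

## 5 Results

We address four questions. Appendix A gives the formal statements and proofs.

### 5.1 RQ1: Can provenance credit lower the asymptotic regret on some instance?

For consistent learners on finite instances with $\bar v<1$, it cannot. With $\bar B=B(\bar M)$, let
$$C^\star=\sum_{x=(s,A):\ A\in\mathcal A_s(\bar M),\ \bar\Delta_x>0}\frac{\bar\Delta_x}{d_{\bar B}(\theta_x,\bar\mu_s)}.\tag{3}$$
Every consistent learner has regret at least $(C^\star-o(1))\log T$, and Algorithm 1 has regret $(C^\star+o(1))\log T$.

**The constant ignores ancestry.** Memory construction enters (3) only through the set $\bar M$. The depth and branching of the construction process, and the rarity of useful children, affect only lower-order terms.

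**The discount changes how much to explore.** Consider one task with best mean $\mu<1$, and write $\mathrm{kl}$ for the Bernoulli divergence. For $\theta<\mu$, Lemma A.2 gives
$$d_{\bar B}(\theta,\mu)=\begin{cases}\mathrm{kl}(\theta,\mu),&\theta\ge\gamma\mu,\\ \mathrm{kl}(\theta,\mu)-\mathrm{kl}(\theta,\gamma\mu),&\theta<\gamma\mu.\end{cases}$$
Retrievals with mean at least $\gamma\mu$ cost exactly what they cost in an ordinary bandit. Worse retrievals must be tried more often, to exclude a rare valuable child. For $\gamma=0.9$, $\mu=1/2$ and $\theta=0$, the factor is $\log2/\log1.1\approx7.3$.

### 5.2 RQ2: Can credit help while the store is still growing?

In the worst case, it can gain at most logarithmic factors. Let $\mathfrak E(S,K)$ contain the instances with at most $S$ tasks, $|\mathcal A_s(\bar M)|\le K$ for all $s$, and $|\bar M|\le SK$. The last condition is automatic if each memory can be retrieved alone for some task. For $K\ge3$, the minimax regret over this class is
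$$\Phi=\min\Bigl\{T,\ \sqrt{SKT}+\min\{\sqrt{KHT},\,SKH\}\Bigr\}\tag{4}$$
up to logarithms, and Rule U or Rule N attains it.

The term $\sqrt{SKT}$ is the cost of learning immediate rewards. The term added to it is the whole cost of memory evolution. When $S\ge H$, the first term dominates at every horizon, and the rate is that of a contextual bandit. MemQ's main configurations have at least 140 training tasks and $H\le10$.

### 5.3 RQ3: What if infinitely many memories can be built?

One credit-free learner has $\mathbb ER_t\to\bar v$ on every instance of Definition 1, and no policy can exceed $\bar v$. Its regret is $o(T)$ for all $\gamma$ simultaneously. We prove no rate in this generality.

### 5.4 RQ4: When does lineage credit hurt, and when does the bandit view fail?

**Lineage values count sunk gains.** They keep rewarding a parent for descendants that already exist. Ranking by the fixed point of MemQ's Theorem A.1 can therefore lose nearly $\gamma$ per round, even with exact reward estimates and single-memory retrieval. This concerns the fixed point. We do not analyze the trajectory of the full MemQ implementation, which also uses similarity scores and inherited initial values.

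**Eviction breaks the reduction.** If new memories overwrite old ones, rebuilding a child has lasting value. On a two-memory example, every learner with sublinear one-step regret has linear $\gamma$-regret.

**Scope.** Our learners do not share information across pairs, and $K$ counts retrieval sets, so it can be large. Provenance may still help as side information when related memories have related rewards. A fixed-size nearest-neighbor prefilter also lies outside our model, since it can hide old memories. The theorems therefore do not contradict MemQ's measured gains.

## 6 Conclusion

In finite append-only EC-MDPs with binary rewards, credit-free retrieval attains the minimax regret up to logarithms. When $\bar v<1$, it also attains the exact asymptotic constant. Thus the dependence of future memories on present retrievals calls for additional exploration, but it does not by itself call for credit propagation. A leading-order regret advantage for provenance must rest on a further assumption, such as eviction or statistical similarity between relatives.

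## References

- P. Auer, N. Cesa-Bianchi, P. Fischer (2002a). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002b). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- A. Behnam (2026). Top-$k$ retrieval leaves memory value undetermined. arXiv:2611.03289.
- S. Bubeck, D. Ernst, A. Garivier (2013). Optimal discovery with probabilistic expert advice. *JMLR* 14.
- A. Burnetas, M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41.
- C. Dann et al. (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. arXiv:2206.09421.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. arXiv:1905.11527.
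- G. Ghalme et al. (2020). Ballooning multi-armed bandits. arXiv:2001.10055.
- J. Halpern, N. Rong, A. Saxena (2010). MDPs with unawareness. *UAI*.
- J. He, D. Zhou, Q. Gu (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. arXiv:2010.00587.
- J. Honda, A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- J. Liao et al. (2026). MemQ: Integrating Q-learning into self-evolving memory agents over provenance DAGs. arXiv:2605.08374.
- S. Liu, H. Su (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.
- J. Wang (2026). Memento 2: Learning by stateful reflective memory. arXiv:2512.22716.
- G. Weiss (1988). Branching bandit processes. *Probab. Eng. Inf. Sci.* 2.
- P. Whittle (1981). Arm-acquiring bandits. *Ann. Probab.* 9.
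- J. Xu, V. Jain, B. Wilder, A. Singh (2025). Online decision making with generative action sets. arXiv:2509.25777.
- Y. Yang et al. (2026). RoMeRL: Balancing feedback coverage and the memory-reward trap in self-evolving agent memory via reduced-order utility states. arXiv:2608.02508.
- S. Zhang et al. (2026). MemRL: Self-evolving agents via runtime reinforcement learning on episodic memory. arXiv:2601.03192.
- D. Zheng, X. Xu, Y. Yang (2026). Multi-armed bandits with arriving arms. arXiv:2606.09002.

## A Theoretical Analysis

### A.1 Preliminaries

We realize the process with independent *tapes*: the $i$th play of $x$ reveals the $i$th entry of an i.i.d. sequence with law $\nu_x$. Almost surely, every tape contains every child of positive probability. Let $\mathcal F_t$ be the history before $s_t$ is drawn. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^b$ with probability at most $e^{-b}$.

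For $x$ available at $M$, and $c$ its random child, put
$$g_x(M)=\gamma\,\mathbb E\bigl[V(M\cup\{c\})-V(M)\bigr],\qquad p_x(M)=\mathbb P(c\notin M).$$
With maxima over the available pairs of task $s_t$, define
$$G_t=\max_x\bigl[g_x(M_t)-\Delta_x(M_t)\bigr],\qquad \ell_t=\max_x\bigl[\theta_x+g_x(M_t)\bigr]-\theta_{x_t}=\Delta_{x_t}(M_t)+G_t.$$

**Lemma A.1 (Total improvement is bounded).** For every instance and learner:

1. $V$ is nondecreasing under inclusion, and $(1-\gamma)V(M)=\sum_s\rho(s)\max_{A\in\mathcal A_s(M)}[\theta_{s,A}+g_{s,A}(M)]$.
2. $0\le g_x(M)\le(B(M)-1)\,p_x(M)$, and $B(M)\le H$.
3. $G_t\ge0$, $\ell_t\le H$, and $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\ell_t$.
4. $\sum_{t\ge1}\mathbb E\,g_{x_t}(M_t)\le H$.

*Proof.* A larger store has more available sets, and $\nu_x$ does not depend on the store. Value iteration from zero therefore preserves monotonicity. Subtracting $\gamma V(M)$ from the Bellman equation gives part 1.

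It follows that $g_x\ge0$ and $Hv(M)\le V(M)\le H$. A stored child leaves $V$ unchanged, and a new child raises it by at most $H(1-v(M))$. Together with $1+\gamma H=H$, this gives part 2.

Part 3 follows from parts 1 and 2, because $s_t$ is independent of $M_t$. Finally, $\mathbb E g_{x_t}(M_t)=\gamma\,\mathbb E[V(M_{t+1})-V(M_t)]$, which telescopes. ∎

**Lemma A.2 (The divergence).**

1. $d_B(\theta,\mu)$ is continuous, nonincreasing in $\theta$ and $B$, and nondecreasing in $\mu$. It lies in $[0,\log\frac B{B-1}]$ and is positive exactly when $\theta<\mu$.
2. If $\theta<\mu$ and $\epsilon>0$, there is a probability vector $(q_0,q_1,p)$, with $q_0$ and $q_1$ positive multiples of $1-\theta$ and $\theta$ respectively, such that $q_1+pB>\mu$ and
$$D:=\theta\log\frac\theta{q_1}+(1-\theta)\log\frac{1-\theta}{q_0}=d_B(\theta,\mu)+\epsilon.$$
Terms of weight zero are omitted.
3. If $\theta<\mu<1$ and $\theta^\circ=\mu(B-1)/(B-\mu)$, then $d_B(\theta,\mu)=\mathrm{kl}(\theta,\mu)-\mathbf 1\{\theta<\theta^\circ\}\,\mathrm{kl}(\theta,\theta^\circ)$.

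*Proof.* Let $\varphi(z)$ be the concave objective in (2), so $\varphi(0)=0$ and $\varphi'(0)=\mu-\theta$. This gives the positivity claim. Monotonicity in $\theta$ and $B$ is immediate from (2). With $z=w/(B-\mu)$ and $w\in[0,1]$, the arguments of the logarithms become $1-w+w(B-r)/(B-\mu)$ for $r=1,0$. This form gives continuity, monotonicity in $\mu$ and the upper bound.

For part 2, let $z>0$ be the maximizer. Then $\varphi'(z)\ge0$ and $\varphi'(z)(1-z(B-\mu))=0$. Put
$$q_1=\frac{\theta}{1-z(1-\mu)},\qquad q_0=\frac{1-\theta}{1+z\mu},\qquad p=z\varphi'(z).$$
Since $\varphi'(z)=q_0\mu-q_1(1-\mu)$, these sum to one, and
$$q_1+pB-\mu=-\varphi'(z)+p(B-\mu)=0.$$
This vector has $D=\varphi(z)$. Mixing it with $(0,0,1)$, with weights $e^{-\epsilon}$ and $1-e^{-\epsilon}$, proves the claim.

For part 3, the point $z=(\mu-\theta)/(\mu(1-\mu))$ is feasible exactly when $\theta\ge\theta^\circ$. It is then stationary and has value $\mathrm{kl}(\theta,\mu)$. Otherwise the maximum is at the right endpoint, where the arguments of the logarithms are $\theta^\circ/\mu$ and $(1-\theta^\circ)/(1-\mu)$. ∎

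### A.2 Exact Asymptotic Regret

**Theorem A.3.** Let $C^\star$ be given by (3).

(i) Every consistent learner satisfies $\liminf_T\mathrm{Reg}(T)/\log T\ge C^\star$ on every finite instance with $\bar v<1$.

(ii) Algorithm 1 has regret $O(\log T)$ on every finite instance. If $\bar v<1$, it satisfies $\mathrm{Reg}(T)/\log T\to C^\star$.

*Proof of (i).*

**Step 1: an alternative instance.** Fix a store $M$ with $M_1\subseteq M\subseteq\bar M$ and a pair $x=(s,A)$ available at $M$. Take a probability vector $(q_0,q_1,p)$, with $q_0,q_1$ positive multiples of $1-\theta_x,\theta_x$, such that
$$q_1+pB(M)>\mu_s(M).\tag{5}$$
Choose $m^\star\notin\bar M$. Make every set of size at most $k$ containing $m^\star$ admissible for all tasks, with outcome $(1,m^\star)$. Change $\nu_x$ as follows. With probability $p$ it returns $(1,m^\star)$. With probability $q_r$ it returns reward $r$ and a child drawn from $\nu_x(\cdot\mid R=r)$. The new instance is finite, and primes denote its quantities.

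We claim that $(1-\gamma)V'(M)>v(M)$. Suppose not. Since $V'(M\cup\{m^\star\})=H$,
$$\theta'_x+g'_x(M)\ge q_1+p+\gamma pH(1-v(M))=q_1+pB(M)>\mu_s(M).$$
In Lemma A.1(1), the maximum for each other task $\tilde s$ is at least $\mu_{\tilde s}(M)$. That identity then gives $(1-\gamma)V'(M)>v(M)$, a contradiction.

Consequently there are a task $s^\circ$ and $\zeta>0$ such that the maximum for $s^\circ$ is at least $\mu_{s^\circ}(M)+\zeta$. Thus $\ell'_t\ge\zeta$ whenever $M_t=M$, $s_t=s^\circ$ and $x_t\ne x$.

**Step 2: change of measure.** Let $N_x(T)$ count the plays of $x$ through round $T$, and let $\rho_{\min}=\min_s\rho(s)$. Let $E_T(M)$ be the event that $M_t=M$ for all $T/2<t\le T+1$ and that each task occurs at least $\rho_{\min}T/4$ times in $(T/2,T]$. Put
$$F_T=E_T(M)\cap\{N_x(T)\le\sqrt T\}.$$
On $F_T$ we have $\sum_{t\le T}\ell'_t\ge\zeta(\rho_{\min}T/4-\sqrt T)$. Since all $\ell_t'$ are nonnegative, consistency gives $\mathbb P'(F_T)=o(T^{a-1})$ for every $a\in(0,1)$.

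Let $r_1,r_2,\dots$ be the rewards on the tape of $x$, and set
$$\Lambda_n=\sum_{i\le n}\log\frac{\nu_x(R=r_i)}{q_{r_i}}.$$
A $T$-round history that is possible in the original instance has likelihood ratio $d\mathbb P/d\mathbb P'=\exp\Lambda_{N_x(T)}$. Therefore
$$\mathbb P\bigl(F_T\cap\{\Lambda_{N_x(T)}\le(1-a)\log T\}\bigr)\le T^{1-a}\,\mathbb P'(F_T)\to0.\tag{6}$$

**Step 3: the learner reaches the closure.** Suppose that, with positive probability, the store settles at some $M\ne\bar M$. Some pair $x$ available at $M$ has $p_x(M)>0$. Almost surely on the settling event, $x$ is played only finitely often.

Since $B(M)\ge\bar B>1$, we can choose $p<1$ with $pB(M)>1$. The vector $((1-p)(1-\theta_x),(1-p)\theta_x,p)$ then satisfies (5). Almost surely on the settling event, the event in (6) holds for all large $T$. By Fatou's lemma this contradicts (6).

Hence $\tau=\min\{t:M_t=\bar M\}$ is almost surely finite, and $\mathbb P(E_T(\bar M))\to1$.

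**Step 4: counting plays.** Take $M=\bar M$, a pair $x=(s,A)$ with $\bar\Delta_x>0$, and the vector of Lemma A.2(2), so that $D=d_{\bar B}(\theta_x,\bar\mu_s)+\epsilon$. For $a\in(0,1/2)$ put $n_T=(1-2a)\log T/D$.

By the strong law, $\Lambda_n/n\to D$. Thus $\max_{n\le n_T}\Lambda_n\le(1-a)\log T$ with probability tending to one. Together with (6) and Step 3, this yields $\mathbb P(N_x(T)\le n_T)\to0$. By Lemma A.1(3),
$$\mathrm{Reg}(T)\ge\sum_x\bar\Delta_x\,\mathbb E\bigl(N_x(T)-\tau\bigr)^+.$$
Divide by $\log T$, use $\tau<\infty$, and let $a,\epsilon\downarrow0$. ∎

*Proof of (ii).* Let $K=\max_s|\mathcal A_s(\bar M)|$. Choose $\eta\in(0,1/2)$ so small that every positive number of the form $\Delta_x(M)$ or $g_x(M)-\Delta_x(M)$, with $M\subseteq\bar M$, exceeds $2\eta$. Call round $t$ *good* if:

- (a) $B_t\ge B(M_t)$;
- (b) every active pair has $|\hat\theta_x-\theta_x|\le\eta$;
- (c) every inactive pair has $\theta_x+g_x(M_t)\le\hat\mu_t+\eta$.

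**Step 1: the expected number of bad rounds is finite.** For $j<t$ we have $\mathbb E[R_j\mid\mathcal F_j]\le v(M_j)\le v(M_t)$. By the Azuma–Hoeffding inequality, (a) fails with probability at most $\exp(-2(t-1)/\log^2(t+2))$, which is summable.

An active pair is played with conditional probability at least $1/K$. The expected number of rounds in which $x$ violates (b) is therefore at most $K\sum_{n\ge0}2e^{-2n\eta^2}<\infty$.

For (c), fix $M$ and $x$, and write $B=B(M)$ and $u=\theta_x+g_x(M)-\eta$. We bound the probability that $M_t=M$, (a) holds, $x$ is inactive and $\hat\mu_t<u$. We may assume $u>0$. From the tape $(r_i,c_i)$ of $x$, define
$$Y_i=r_i+(B-1)\mathbf 1\{c_i\notin M\}\in[0,B].$$
Lemma A.1(2) gives $\mathbb EY_i\ge u+\eta$, so $B-u\ge\eta$. The i.i.d. variables $Z_i=(B-Y_i)/(B-u)$ thus satisfy
$$0\le Z_i\le H/\eta,\qquad \mathbb EZ_i\le\kappa:=1-\eta/H.$$

On the event in question, all $n=n_x<t$ observed children of $x$ lie in $M$. Hence $Y_i=r_i$ for $i\le n$. Since $x$ is inactive, there is $z$ with $0\le z\le1/(B_t-\hat\mu_t)\le1/(B-u)$ and
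$$\prod_{i\le n}\bigl(1-z(Y_i-\hat\mu_t)\bigr)>e^{f(t)}.$$
Replacing $\hat\mu_t$ by $u$ increases these positive factors. With $w=z(B-u)\in[0,1]$, we obtain
$$\prod_{i\le n}(1-w+wZ_i)>e^{f(t)}.$$
The left side is at most $e^{twH/\eta}$ and $f(t)\ge1$, so $w\ge\eta/(Ht)$. Hence $\kappa^{j+1}<w\le\kappa^j$ for one of $O(\log(t+2))$ integers $j\ge0$, and for that $j$,
$$\prod_{i\le n}\bigl(1-\kappa^{j+1}+\kappa^jZ_i\bigr)>e^{f(t)}.$$
For fixed $j$, this product is a nonnegative supermartingale in $n$. Ville's inequality bounds the probability of the event by
$$O\bigl(\log(t+2)\,e^{-f(t)}\bigr)=O\Bigl(\frac1{(t+2)\log^2(t+2)}\Bigr).$$
This is summable, and there are finitely many choices of $(M,x)$.

**Step 2: missed discoveries cost $O(1)$.** In a good round,
$$|\hat\mu_t-\mu_{s_t}(M_t)|\le\eta.\tag{7}$$
The upper bound on $\hat\mu_t$ is (b) applied to the empirical leader. The lower bound is (b) or (c) applied to a pair of largest mean.

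By (c) and (7), each inactive pair has $g_x(M_t)-\Delta_x(M_t)\le2\eta$. By the choice of $\eta$, this difference is at most zero. Hence in good rounds
$$G_t\le\max_{x\text{ active}}g_x(M_t)\le K\,\mathbb E[g_{x_t}(M_t)\mid\mathcal F_t,s_t].$$
Let $W_x(T)$ count the good rounds $t\le T$ with $x_t=x$ and $\Delta_x(M_t)>0$. Using Lemma A.1(3–4), Step 1 and $\Delta_x(M)\le\bar\Delta_x$, we get
$$\mathrm{Reg}(T)\le\sum_x\bar\Delta_x\,\mathbb EW_x(T)+O(1).\tag{8}$$

**Step 3: logarithmic regret.** In each round counted by $W_x(T)$, where $x=(s,A)$, the activity test together with (b) and (7) gives
$$n_x\,d_{B_t}\bigl(\theta_x+\eta,\ \mu_s(M_t)-\eta\bigr)\le f(T).\tag{9}$$
Since $B_t\le H$ and $\Delta_x(M_t)>2\eta$, this divergence is bounded below by a positive constant of the instance and $\eta$. Distinct plays have distinct values of $n_x$. So $W_x(T)\le Cf(T)$ for a deterministic $C$, and $\mathrm{Reg}(T)=O(\log T)$.

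**Step 4: the constant.** We have $B_t-1\ge\gamma H/\log(t+2)$, so $d_{B_t}=O(\log\log t)$ by Lemma A.2(1). An available pair played only finitely often would eventually be active whenever its task occurs. The conditional Borel–Cantelli lemma rules this out. Hence, almost surely, every available pair is played infinitely often and $M_t=\bar M$ eventually.

Steps 1 and 3 also give $\sum_{t\le T}\Delta_{x_t}(M_t)=O(\log T)$ almost surely. By the strong laws for the tasks and for the martingale differences $R_t-\theta_{x_t}$, the average reward tends to $\bar v$. Thus $B_t\to\bar B$ almost surely.

If $\bar v<1$, then for each $x=(s,A)$ with $\bar\Delta_x>0$, (9) and continuity give
$$\limsup_T\frac{W_x(T)}{\log T}\le\frac1{d_{\bar B}(\theta_x+\eta,\bar\mu_s-\eta)}\quad\text{almost surely}.$$
The deterministic bound of Step 3 allows the reverse Fatou lemma in (8). Letting $\eta\downarrow0$ gives $\limsup_T\mathrm{Reg}(T)/\log T\le C^\star$. Part (i) supplies the matching lower limit. ∎

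**Remark.** If all sets of size at most $k$ are admissible, the same is true in the alternative instance. Part (i) therefore also holds when consistency is required only on the unfiltered model of Liao et al.

### A.3 Minimax Regret

**Theorem A.4.** There is an absolute constant $C$ such that, for all $S,T,k\ge1$, $K\ge3$ and $\gamma\in(0,1)$, with $\Phi$ as in (4),
$$\frac{\Phi}{240}\le\inf_{\text{learners}}\ \sup_{\mathfrak E(S,K)}\mathrm{Reg}(T)\le C\,\Phi\log^2(3SKT).$$
The upper bound is attained by Rule U if $\sqrt{KHT}\le SKH$, and by Rule N otherwise.

*Proof of the upper bound.* Regret is at most $T$, so assume $\Phi<T$. Then $SK<T$.

By Hoeffding's inequality, $|\hat\theta_x-\theta_x|\le\sqrt{L/n_x}$ holds for all pairs and all $1\le n_x\le T$, except with probability $2SKTe^{-L}$.

Next fix a pair $x$ and a starting round $j\le T$. The process
$$\mathbf 1\{\text{no play of }x\text{ in rounds }j,\dots,t-1\text{ built a new memory}\}\cdot\exp\Bigl(\sum_{j\le i<t:\ x_i=x}p_x(M_i)\Bigr)$$
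is a nonnegative supermartingale in $t\ge j$, because $(1-p)e^p\le1$. Apply Ville's inequality and a union bound over $(x,j)$. Since $p_x(M_t)$ is nonincreasing in $t$, we have $h_x\,p_x(M_t)\le L$ throughout, except with probability $SKTe^{-L}$.

Both statements therefore hold with probability at least $1-1/T$. By Cauchy–Schwarz, the sum of $2\sqrt{L/n_{x_t}}$ over plays with $n_{x_t}\ge1$ is at most $4\sqrt{LSKT}$.

**Rule U.** Here $\sqrt{KHT}<T$, so $\varepsilon=\sqrt{KH/T}$. Every available set has probability at least $\varepsilon/K$. Hence $G_t\le(K/\varepsilon)\,\mathbb E[g_{x_t}(M_t)\mid\mathcal F_t,s_t]$, and Lemma A.1(4) gives $\sum_t\mathbb EG_t\le KH/\varepsilon$.

On the high-probability event, a non-exploring play with $n_{x_t}\ge1$ has gap at most $2\sqrt{L/n_{x_t}}$. There are at most $SK$ first plays. Thus
$$\mathrm{Reg}(T)\le4\sqrt{LSKT}+SK+1+\varepsilon T+KH/\varepsilon=O\bigl(\sqrt{LSKT}+\sqrt{KHT}\bigr).$$

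**Rule N.** On the same event, Lemma A.1(2) shows that the index of each available $x$ is at least $\theta_x+g_x(M_t)$. So $\ell_t\le2\sqrt{L/n_{x_t}}+HL/h_{x_t}$ when $h_{x_t}\ge1$, and $\ell_t\le H$ always.

Split the plays of each pair into runs, ending a run whenever the pair builds a new memory. There are at most $SK+|\bar M|\le2SK$ runs in total. Within a run, $h_x$ takes the values $0,1,2,\dots$ in order. Thus
$$\mathrm{Reg}(T)\le4\sqrt{LSKT}+2SKH\bigl(1+L(1+\log T)\bigr)+H.\qquad∎$$

*Proof of the lower bound.* In both constructions, only $\emptyset$ and singletons are admissible.

**Learning rewards.** We use Theorem 5.1 of Auer et al. (2002b), in the form established by its proof. For $K\ge2$ and $n\ge1$, there is a prior on $K$-armed Bernoulli bandits under which every strategy has expected sum of gaps at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ over $n$ plays.

Take $J=\min\{S,T\}$ equiprobable tasks and $K-1$ stored memories, with every child equal to one fixed stored memory. Draw each task's rewards independently from this prior, with $n=\lfloor T/J\rfloor\ge T/(2J)$. A binomial median is at least the floor of its mean, so each task occurs at least $n$ times with probability at least $1/2$. Given the task sequence, the other tasks supply only independent randomness. Summing over tasks, some instance has regret at least
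$$\tfrac J{40}\min\{n,\sqrt{Kn}\}\ge\tfrac1{80}\min\{T,\sqrt{SKT}\}.\tag{10}$$
If $H<3$, then $\Phi\le3\min\{T,\sqrt{SKT}\}$, and we are done.

**Finding a memory.** Let $H\ge3$ and $p=2/(H-1)$. The base instance has $J\le S$ equiprobable tasks and $K-2$ stored memories. The empty set has mean reward $1/2$, each singleton has reward $0$, and all children are already stored.

For each of the $J(K-2)$ singleton pairs $x$, define a variant. In it, $x$ still has reward $0$, but builds a new memory $m^\star$ with probability $p$. Retrieving $\{m^\star\}$ returns $(1,m^\star)$ on every task. All these instances lie in $\mathfrak E(S,K)$.

In a variant, put $y=(1-\gamma)V(M_1)-\frac12$. Since $\gamma pH=2$, we have $g_x(M_1)=1-2y$. Lemma A.1(1) becomes $y=\frac1J(\frac12-2y)^+$, so
$$y=\frac1{2J+4}\ge\frac1{6J}.$$
Each round that starts without $m^\star$ has conditional expected regret at least $y$. All other rounds have nonnegative conditional expected regret.

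The regret on the base instance is half the expected number of singleton plays. Suppose it is at most $J(K-2)/(4p)$. Then some singleton pair has $\mathbb EN_x(T)\le1/(2p)$ in the base instance. Couple its variant to the base instance by tossing an independent $p$-coin at each play of $x$. The two agree until the first success, which occurs by round $T$ with probability at most $p\,\mathbb EN_x(T)\le1/2$. That variant therefore has regret at least $T/(12J)$.

Since $J(K-2)/(4p)\ge JKH/36$, every learner has worst-case regret at least $\frac1{36}\min\{JKH,T/J\}$. Choose $J=\min\{S,\lceil\sqrt{T/(KH)}\rceil\}$. If $T\le KH$, this bound is $T/36$. Otherwise $J\le2\sqrt{T/(KH)}$. In both cases the bound is at least
$$\tfrac1{72}\min\{T,\sqrt{KHT},SKH\}.\tag{11}$$
The two minima on the right of (10) and in (11) sum to at least $\Phi$, which completes the proof. ∎

### A.4 Countably Infinite Instances

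**Theorem A.5.** There is a credit-free learner, independent of $\gamma$, such that $\mathbb ER_t\to\bar v$ and $\mathrm{Reg}(T)=o(T)$ on every instance of Definition 1.

*Proof.* Enumerate the finite subsets of $\mathcal U$, starting with $\emptyset$. The candidates in round $t$ are the available sets among the first $J_t=\lceil\log(t+1)\rceil$. With probability $t^{-1/2}$, play a uniform candidate. Otherwise play a candidate maximizing $\hat\theta_x-\sqrt{\log t/n_x}$, taken as $-\infty$ if $n_x=0$.

Once a pair $(s,A)$ is available, its conditional probability of being played is eventually at least $\rho(s)/(\sqrt t\,J_t)$. By Lévy's form of the Borel–Cantelli lemma, its play count is almost surely asymptotic to the sum of its conditional probabilities. Hence $n_x/\log t\to\infty$. It follows that, almost surely, $\bigcup_tM_t=\bar M$ and the index of each pair available at $\bar M$ tends to its mean.

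By Hoeffding's inequality and a union bound, some candidate's index exceeds its mean in round $t$ with probability at most $J_t/t$. Therefore, for each task $s$ and each $\delta>0$,
$$\mathbb P\bigl(\theta_{x_t}<\bar\mu_s-\delta\mid s_t=s\bigr)\to0.$$
Dominated convergence over tasks gives $\mathbb ER_t\to\bar v$. From a store inside $\bar M$, no policy earns more than $\bar v$ in expectation in any round. Hence $(1-\gamma)V(M_t)\le\bar v$, and the regret is $o(T)$. ∎

### A.5 Lineage Values and Eviction

For a buffer whose parent–child graph is acyclic, the fixed point $q^\dagger$ in Theorem A.1 of Liao et al. is determined as follows. Terminal memories have fixed scores. For every other memory $m$, $q^\dagger(m)$ is the average of $R+\gamma q^\dagger(c)$ over the records that retrieve $m$.

**Proposition A.6.** Let $\gamma\in(0,1)$, with one task and $k=1$.

(i) For every $\delta\in(0,\gamma)$, there are a finite instance and an acyclic buffer with exact empirical reward means such that, with terminal scores zero, greedy retrieval by $q^\dagger$ has regret at least $\gamma-\delta$ in every later round.

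(ii) If the update is replaced by $M_{t+1}=\{c_t\}$, there is a two-memory instance on which every learner with $\mathbb E\sum_{t\le T}\Delta_{x_t}(M_t)=o(T)$ has $\mathrm{Reg}(T)=\Omega(T)$.

*Proof.* (i) Choose a rational $\theta\in(1-\gamma,1-\gamma+\delta)$, and $n$ with $\theta H(1-\gamma^n)>1$. Start from $\{a_0,b_0\}$. For $i<n$, retrieving $a_i$ builds $a_{i+1}$, and retrieving $b_i$ builds $b_{i+1}$. All other actions build $a_n$. The mean reward is $1$ for $a_0$, $\theta$ for $b_0,\dots,b_{n-1}$, and $0$ otherwise.

Take a buffer consisting of repeated plays of all $a_i$ and $b_i$ with $i<n$, with exact empirical means. Then
$$q^\dagger(a_0)=1,\qquad q^\dagger(a_i)=0\ \ (i\ge1),\qquad q^\dagger(b_i)=\theta H(1-\gamma^{n-i}).$$
Greedy retrieval selects $b_0$ and earns $\theta$ per round. Always retrieving $a_0$ earns $1$, so the regret per round is $1-\theta>\gamma-\delta$.

(ii) Fix $0<\theta<\gamma/(1+\gamma)$ and start from $\{b\}$. The action $\emptyset$ returns $(0,a)$, and $\{a\}$ returns $(1,b)$. The action $\{b\}$ returns a Bernoulli$(\theta)$ reward and the child $b$. Alternating $\emptyset$ and $\{a\}$ shows that $(1-\gamma)V\ge\gamma/(1+\gamma)$ at both stores.

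The action $\emptyset$ always has one-step gap at least $\theta$, so the learner plays it $o(T)$ times in expectation. Each play of $\{a\}$ immediately follows a play of $\emptyset$. The expected total reward is therefore at most $\theta T+o(T)$, and
$$\mathrm{Reg}(T)\ge\Bigl(\frac{\gamma}{1+\gamma}-\theta\Bigr)T-o(T).\qquad∎$$

**Remark.** In (i) the final store is the closure, so $Q^\pi(s,\{m\};\bar M)=\theta_{s,\{m\}}+\gamma V^\pi(\bar M)$ for every stationary policy $\pi$. MemQ's first-order representation of set values is exact there. The loss arises because $q^\dagger$ differs from the EC-MDP action value, so faster convergence to $q^\dagger$ cannot remove it.
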